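# Sharp thresholds for selection by the cross-validation criterion based on Kullback–Leibler information under convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when minimizing the cross-validation (CV) criterion selects a good convex penalty or convex submodel. We consider strongly convex penalized likelihoods with $q$ parameters and $n$ observations, where $q\to\infty$ and $q\le n/\log n$. The score and the Hessian satisfy an envelope condition, and the model may be misspecified. A criterion is called reliable if the Kullback–Leibler loss of its choice, on the scale of AIC, is at most $1+o_p(1)$ times the smallest loss plus $o_p(q)$. We obtain three sharp worst-case thresholds.

- Leave-one-out CV is reliable for all lists of $M$ candidates if and only if $M=o(q)$.
- It is reliable for tuning the multiplier of every convex penalty over a fixed, sufficiently wide interval if and only if $q/\sqrt n\to\infty$.
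- If $k\to\infty$ and $k\log^2n\le q^{1-\delta}$ for some $\delta>0$, leave-$k$-out CV is reliable for all lists if and only if $\log M=o(k\log q)$.

The failure in tuning persists for every weight in $[0,1]$ on the held-out observation. When $q/\log^3n\to\infty$, it is repaired by deleting about $\log n$ random observations from each of the $n$ fits.

*AMS subject classification:* primary 62F07; secondary 62H12, 62J07

*Keywords:* Convex penalty; Cross-validation; Predictive Kullback–Leibler information; Model misspecification; Model selection; Weighted log-likelihood function

## 1. Introduction

Let $y_1,\dots,y_n$ be independent observations from an unknown distribution $P$, and let
$$\mathcal F=\{f(y|\theta);\ \theta\in\Theta\subset\mathbb R^q\}$$
be a parametric family, which need not contain $P$. A candidate is specified by a convex penalty $\psi(\theta)$. This includes convex submodels, for which $\psi$ takes only the values $0$ and $+\infty$. We wish to choose a candidate whose fitted density has small Kullback–Leibler (K–L) loss.

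The AIC [1] and the cross-validation (CV) criterion [15,16] approach this problem by estimating the risk of each candidate with small bias. Yanagihara et al. [20] reduced the bias of CV in regular models from $O(n^{-1})$ to $O(n^{-2})$. Their corrected CV (CCV) criterion leaves a small weight on the held-out observation. Yanagihara and Fujisawa [19] reached every polynomial order. The purpose of a criterion, however, is to be minimized, and its bias does not settle how the minimizer behaves. In seven of the eight settings of Table 1 in [20], the uncorrected CV criterion selects the best model more often than CCV.

Selection by leave-one-out CV is well understood for linear estimators (see Li [12] and, for ridge regression, Patil et al. [14]). For general estimators, three kinds of results are closest to ours.

First, the oracle inequality of van der Laan et al. [18] for $M$ candidates and $k$ validation points has a remainder of order $n\log M/k$ on the scale of AIC. This is smaller than the AIC penalty only if $k\gg n\log M/q$.

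Second, stability gives second-moment bounds for one candidate [3,11], including candidates with nondifferentiable convex penalties [21].

Third, exponential bounds follow from uniform stability [6,8], or from a logarithmic Sobolev inequality for the data [2]. In our setting uniform stability gives a bound of order at least $q\log n\log M$, which exceeds the whole AIC penalty.

On the negative side, overfitting of the CV criterion has been documented experimentally [7], and lower bounds are known for discontinuous learning rules [10,13].

The purpose of this paper is to find the exact limits of selection by CV for strongly convex penalized likelihoods, which are among the most stable estimators. Under conditions (A1)–(A3) below, with $q\to\infty$ and $q\le n/\log n$, the worst-case thresholds are:

- $M\asymp q$ for leave-one-out CV and CCV;
- $q\asymp\sqrt n$ for the same criteria with one tuning parameter in a fixed, sufficiently wide interval, with failure in the *lower* dimensions;
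- $\log M\asymp k\log q$ for leave-$k$-out CV, when $k\to\infty$ and $k\log^2n\le q^{1-\delta}$.

The cause of the failure is that minimization can return the deleted observation to the fit. The index of the selected candidate can equal a checksum of the sample. The checksum and $n-1$ observations then determine the remaining observation, and a convex penalty can carry out this decoding. Our upper bounds show that no other mechanism causes a failure earlier. They also show that, with sub-Gaussian scores, leave-one-out CV can handle almost exponentially many convex candidates.

In Section 2, we define the loss and the criteria. In Section 3, we construct penalties for which the criteria fail. In Section 4, we prove the upper bounds and propose a randomized CV criterion. In Section 5, we derive the thresholds.

## 2. Loss and usual cross-validation criteria

Let $\Theta$ be compact and convex. Suppose that $\ell(y,\theta)=-\log f(y|\theta)$ is twice continuously differentiable in $\theta$, with gradient $g(y,\theta)$ and Hessian $H(y,\theta)$. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the order of symmetric matrices, and $e_i$ for a coordinate vector. Fix $\kappa\ge1$. The following conditions are required for all $y$ in the sample space and all $\theta\in\Theta$.

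**(A1)** There is a matrix $A(y)$ such that
$$gg'\preceq A(y),\qquad 0\preceq H\preceq A(y),\qquad A(y)\preceq\kappa qI_q,\qquad E[A(y)]\preceq\kappa I_q .$$

**(A2)** There is $\theta_0\in\Theta$ such that $E[g(y,\theta_0)]=0$ and
$$r(\theta):=E[\ell(y,\theta)-\ell(y,\theta_0)]\ge|\theta-\theta_0|^2/(2\kappa).$$

**(A3)** Each candidate $\psi:\Theta\to(-\infty,\infty]$ is nonrandom, proper, lower semicontinuous and convex, and $\ell(y,\cdot)+\psi$ is $\kappa^{-1}$-strongly convex.

For example, consider an exponential family $\exp\{x(y)'\theta-b(\theta)\}$ in which $\theta_0$ exists. Suppose that $|x|^2/q$, $\|E[xx']\|$ and $|\nabla b|$ are bounded, and that the eigenvalues of $\nabla^2b$ are bounded away from $0$ and $\infty$ on $\Theta$. Then the conditions hold for every closed proper convex penalty. In logistic regression, (A3) holds when the penalty has a ridge component. No smoothness of $\psi$ is assumed.

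For nonnegative weights $w=(w_1,\dots,w_n)'$, let
$$\hat\theta(w)=\arg\min_{\theta\in\Theta}\sum_{i=1}^nw_i\{\ell(y_i,\theta)+\psi(\theta)\}.$$
We write $\hat\theta=\hat\theta(1_n)$. The estimator based on a subsample $T$ is $\hat\theta_T$, and the estimator with $S$ deleted is $\hat\theta_{-S}$. The K–L loss of the candidate is
$$D(\psi)=2n\,r(\hat\theta).$$
Its expectation is the risk $R_{\rm KL}$ of [20], up to a constant common to all candidates. By (A1) and (A2),
$$\kappa^{-1}n|\hat\theta-\theta_0|^2\le D(\psi)\le\kappa n|\hat\theta-\theta_0|^2. \tag{1}$$

Let $\operatorname{av}$ denote the arithmetic mean over the index sets in question. The leave-$k$-out and the weighted criteria are
$$\mathrm{CV}_k(\psi)=\frac{2n}{k}\operatorname*{av}_{|S|=k}\sum_{i\in S}\ell(y_i,\hat\theta_{-S}),\qquad 
\mathrm{CCV}_c(\psi)=2\sum_{i=1}^n\ell\big(y_i,\hat\theta(1_n-ce_i)\big),$$
where $0\le c\le1$. The criterion of [20] has $c=1-1/(2n)+O(n^{-2})$.

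All objects except $\kappa$ may depend on $n$. We call a criterion **reliable** for a set $\Psi$ of candidates if, for every $\varepsilon>0$, with probability tending to one every minimizer $\hat\psi$ of the criterion over $\Psi$ satisfies
$$D(\hat\psi)\le(1+\varepsilon)\inf_{\psi\in\Psi}D(\psi)+\varepsilon q .$$
The last term is a small fraction of the AIC penalty of the full model. When the smallest loss is at least of order $q$, reliability is the usual asymptotic loss efficiency.

The error of $\mathrm{CV}_k$, apart from a term common to all candidates, is
$$\Delta_k(\psi)=\mathrm{CV}_k(\psi)-2\sum_{i=1}^n\ell(y_i,\theta_0)-D(\psi).$$
If $|\Delta_k|\le\varepsilon(q+D)$ on $\Psi$, then $(1-\varepsilon)D(\hat\psi)\le(1+\varepsilon)\inf D+2\varepsilon q$. Hence $\mathrm{CV}_k$ is reliable whenever
$$\sup_{\psi\in\Psi}\frac{|\Delta_k(\psi)|}{q+D(\psi)}\to0\quad\text{in probability}. \tag{2}$$

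We shall use the following consequence of expanding the square. For independent, identically distributed centered vectors $\xi_i$ with covariance matrix $\Sigma$,
$$E\Big|\sum_{i=1}^m\xi_i\Big|^2=m\operatorname{tr}\Sigma,\qquad \operatorname{Var}\Big(\Big|\sum_{i=1}^m\xi_i\Big|^2\Big)\le mE|\xi_1|^4+2m^2\operatorname{tr}\Sigma^2. \tag{3}$$

## 3. Failure of the CV criterion

### 3.1. A perturbed ridge penalty

In this section, $f(y|\theta)$ is the density of $N_q(\theta,I_q)$ and $\Theta$ is the unit ball. The true distribution is categorical. For an integer $d\le q$, let
$$y=\theta_0+\sqrt q\,z,\qquad \Pr(z=e_j)=\Pr(z=-e_j)=\frac1{2q}\quad(j=1,\dots,d), \tag{4}$$
and let $z=0$ with the remaining probability. Here $\theta_0\in\Theta$ is orthogonal to $e_1,\dots,e_d$. Conditions (A1)–(A3) hold for every closed proper convex penalty, with $A(y)=2yy'+2I_q$ and $\kappa=6$. The loss is $D=n|\hat\theta-\theta_0|^2$.

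Put $u=\sqrt q/n$ and $s=\sum_iz_i\in\mathbb Z^d$, so that $\bar y=\theta_0+us$. If $d\to\infty$ and $q\le n$, then (3) gives
$$n|\bar y-\theta_0|^2=d\{1+o_p(1)\}. \tag{5}$$

For the candidate $\lambda\psi$, each estimator is obtained by applying
$$\Pi_\lambda(x)=\arg\min_{\theta\in\Theta}\{|x-\theta|^2/2+\lambda\psi(\theta)\}$$
to the weighted sample mean. As a proximal map, $\Pi_\lambda$ is monotone and $1$-Lipschitz.

**Lemma 1.** *Let $N$ be a norm on $\mathbb R^q$ with $N\le\sigma|\cdot|$, and let $B=\{x:x'v\le N(v)\text{ for all }v\}$. Suppose that a nonempty set $\mathcal C\subset\mathbb R^q$ satisfies*
$$N(p-\tilde p)\le|p-\tilde p|^2/2\qquad(p,\tilde p\in\mathcal C). \tag{6}$$
*Then*
$$\psi(\theta)=\frac{|\theta|^2}2+\sup_{p\in\mathcal C}\Big\{N(\theta-p)-\frac{|\theta-p|^2}2\Big\}_+$$
*is finite and convex, and the following hold for every $\lambda\ge0$.*

(a) *If $|x|\le1$, then $|\Pi_\lambda(x)-x/(1+\lambda)|\le\sigma$.*

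(b) *If $p\in\mathcal C\cap\Theta$ and $x\in(1+\lambda)p+\lambda B$, then $\Pi_\lambda(x)=p$.*

**Proof.** The function $\psi$ is the supremum of $|\theta|^2/2$ and the convex functions
$$|p|^2/2+p'(\theta-p)+N(\theta-p)\qquad(p\in\mathcal C). \tag{7}$$
Moreover, $0\le\psi-|\theta|^2/2\le\sigma^2/2$. Comparing the objective at $\Pi_\lambda(x)$ and at $x/(1+\lambda)$ gives
$$(1+\lambda)|\Pi_\lambda(x)-x/(1+\lambda)|^2\le\lambda\sigma^2,$$
which proves (a).

By (6), $\psi(p)=|p|^2/2$ for $p\in\mathcal C$. Thus (7) shows that $p+B\subset\partial\psi(p)$. Under the assumption of (b), we obtain $x-p\in\lambda\,\partial\psi(p)$, so $p$ is the minimizer. □

We use the checksum of the single-error-correcting code of Golomb and Welch [9],
$$\chi(s)=\sum_{j=1}^djs_j \bmod (2d+1)\ \in\{0,\dots,2d\}.$$
Suppose that $\chi(s)=\chi(\tilde s)$ and $v=s-\tilde s\ne0$. Then $\|v\|_1\ge3$, since otherwise $0<|\sum_jjv_j|\le2d$. Considering separately the cases $\|v\|_\infty=1$, $\|v\|_\infty=2$ and $\|v\|_\infty\ge3$, we obtain
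$$\|v\|_\infty\le\tfrac25|v|^2. \tag{8}$$

### 3.2. One tuning parameter

**Theorem 1.** *Let $d\to\infty$, $d<q$ and $dq\le10^{-10}n$. There are a distribution (4) and a finite convex penalty $\psi$ such that, with probability tending to one, the following statements hold simultaneously for all $c\in[0,1]$.*

(a) *For every $\lambda\ge0$, the estimator for $\lambda\psi$ is within $\sqrt q/(18n)$ of the ridge estimator $\bar y/(1+\lambda)$.*

(b) *There is $\lambda^*\in[19,21]$ at which $\hat\theta(1_n-ce_i)=\hat\theta$ for every $i$. Thus $\mathrm{CCV}_c(\lambda^*\psi)=-2\sum_i\log f(y_i|\hat\theta)$.*

(c) *Every $\lambda\ge0$ with $\mathrm{CCV}_c(\lambda\psi)\le\mathrm{CCV}_c(\lambda^*\psi)$ has $D(\lambda\psi)\ge d/500$. In contrast, every $\lambda\ge100$ has $D(\lambda\psi)\le d/5000$.*

*If $dq=o(n)$, then also $\inf_{\lambda\ge0}D(\lambda\psi)=o_p(d)$.*

**Proof.** Put $\theta_0=50du\,e_q$ and
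$$\gamma_m=\frac1{22}+\frac m{440d}\in\Big[\frac1{22},\frac1{20}\Big]\qquad(m=0,\dots,2d).$$
We apply Lemma 1 with
$$\mathcal C=\{\gamma_{\chi(v)}(\theta_0+uv):v\in\mathbb Z^d\},\qquad N=\frac u{18}\|\cdot\|_\infty .$$

First we check (6). Two points with the same checksum $m$ differ by $\gamma_muv$, where $v$ satisfies (8). Since $\gamma_m\ge2/45$,
$$N(\gamma_muv)\le\gamma_mu^2|v|^2/45\le|\gamma_muv|^2/2 .$$
Two points with different checksums differ by at least $50u/440>u/9$ in the last coordinate, so (6) holds for them as well.

By (5), $|\bar y|\le1$ with probability tending to one. Hence Lemma 1(a) gives (a).

Let $m=\chi(s)$ be the checksum of the observed sample, and put $\lambda^*=\gamma_m^{-1}-1\in[19,21]$. The mean with weights $1_n-ce_i$ is
$$x_i=\bar y-\frac c{n-c}(y_i-\bar y).$$
The assumptions imply $q/n\to0$, so (5) gives $\|s\|_1/n\le\sqrt d\,|s|/n=o_p(1)$. Therefore, with probability tending to one, for all $i$ and $c$,
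$$\|x_i-\bar y\|_1\le\frac{nu}{n-1}\Big(1+\frac{\|s\|_1}n\Big)\le\frac{19u}{18}. \tag{9}$$
The set $\lambda^*B$ is the $\ell_1$-ball of radius $\lambda^*u/18\ge19u/18$. Lemma 1(b) with $p=\gamma_m\bar y$ shows that $\Pi_{\lambda^*}(x_i)=\Pi_{\lambda^*}(\bar y)=\gamma_m\bar y$. This proves (b).

Now take any $\lambda\ge0$, and write $\hat\theta=\Pi_\lambda(\bar y)$ and $v_i=\Pi_\lambda(x_i)-\hat\theta$. By (9), $|v_i|\le2u$. Monotonicity gives $(y_i-\bar y)'v_i\le0$. Put $Q=nq\log(2\pi)+\sum_i|y_i-\bar y|^2$. Then
$$\mathrm{CCV}_c(\lambda\psi)-Q=\sum_i|\bar y-\hat\theta-v_i|^2-2\sum_i(y_i-\bar y)'v_i\ \ge\ n\big(|\bar y-\hat\theta|-2u\big)_+^2 .$$
At $\lambda^*$, the left side equals $n(1-\gamma_m)^2|\bar y|^2$. Hence $\mathrm{CCV}_c(\lambda\psi)\le\mathrm{CCV}_c(\lambda^*\psi)$ implies
$$|\hat\theta|\ge|\bar y|/22-2u .$$

We have $\sqrt n\,u\to0$ and $|\bar y|\ge|\bar y-\theta_0|$. Also $\sqrt n|\theta_0|=\zeta\sqrt d$, where $\zeta=50\sqrt{dq/n}\le1/2000$. By (5), every such $\lambda$ satisfies
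$$\sqrt{D(\lambda\psi)/d}\ \ge\ 1/22-\zeta-o_p(1).$$
On the other hand, (a) gives, uniformly in $\lambda\ge0$,
$$\sqrt{D(\lambda\psi)/d}\ \le\ (1+\lambda)^{-1}+\zeta+o_p(1).$$
These two inequalities prove (c) and the last assertion. □

If $q\to\infty$ and $q=o(\sqrt n)$, we may take $d=q-1$. When $\lambda$ ranges over $[0,\infty)$, the ratio of the selected loss to the smallest loss then tends to infinity, whatever $c\in[0,1]$ is used.

### 3.3. Finite lists of candidates

**Theorem 2.** *Let $d\to\infty$, $d\le q=o(n)$ and $k=o(n)$, and put $\omega=kd/q$. Suppose that either*

(a) *$\omega\le10^{-4}$ and $M\ge2d+2$, or*

(b) *$\omega\ge1$ and $M\ge(2d+1)^{16000\omega}+1$.*

*For the distribution (4) with $\theta_0=0$, there is a list of at most $M$ candidates containing a candidate $\psi_\circ$ with $D(\psi_\circ)=0$. For large $n$, with probability at least $0.9$, all other candidates have $D\ge d/26$ and*
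$$\min_\psi\mathrm{CV}_k(\psi)\le\mathrm{CV}_k(\psi_\circ)-d/20 .$$

**Proof.** Let $z_S=\sum_{i\in S}z_i$ for $|S|=k$. We first find a coloring of $\mathbb Z^d$ with at most $M-1$ colors, and a norm $N_0$ with dual unit ball $B_0$, such that
$$N_0(v)\le\tfrac25|v|^2,\qquad E[\operatorname{dist}(z_S,B_0)^2]\le10^{-4}\omega. \tag{10}$$
The first inequality is required when $v$ is the difference of two points of the same color.

In case (a), use the coloring $\chi$ and $N_0=\|\cdot\|_\infty$. The first inequality is (8). If $\nu$ is the number of nonzero $z_i$ with $i\in S$, then $\operatorname{dist}(z_S,B_0)^2\le\nu(\nu-1)$. This has expectation at most $\omega^2\le10^{-4}\omega$.

In case (b), use $N_0=R|\cdot|$ with $R=50\sqrt\omega$. An integer vector with $|v|<5R/2$ has $\|v\|_1\le|v|^2<16000\omega$. There are at most $(2d+1)^{16000\omega}$ such vectors, including zero. Greedy coloring therefore gives the first inequality with at most $M-1$ colors. By (3), $E|z_S|^4\le4\omega^2$, and so
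$$E(|z_S|-R)_+^2\le E|z_S|^4/(16R^2)\le10^{-4}\omega .$$

For each color, apply Lemma 1 with $N=uN_0/4$ and
$$\mathcal C=\{uv/5:v\text{ has that color}\}.$$
Condition (6) follows from (10). Take four times the resulting penalty as a candidate, and let $\psi_\circ$ be the submodel $\{0\}$. In both cases we can take $\sigma$ with $\sqrt n\,\sigma=o(\sqrt d)$. By Lemma 1(a) and (5), the candidates attached to the colors all have $D=d\{1/25+o_p(1)\}$, uniformly in the color.

Consider the candidate attached to the color of the observed $s$, on the event $|\bar y|\le1$. By Lemma 1(b), its proximal map equals $\bar y/5$ on $\bar y+uB_0$. Let $\bar y_S$ and $\bar y_{-S}$ be the means inside and outside $S$. Since
$$\bar y_{-S}-\bar y=-uz_S+(k/n)\bar y_{-S},$$
the Lipschitz property gives
$$|\hat\theta_{-S}-\bar y/5|\le W_S:=u\operatorname{dist}(z_S,B_0)+(k/n)|\bar y_{-S}| .$$
By (10) and $k=o(n)$, we have $(EW_S^2)^{1/2}\le\{0.01+o(1)\}\sqrt{kd}/n$.

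Since $\operatorname{av}\bar y_S=\bar y$, the criterion of this candidate minus $\mathrm{CV}_k(\psi_\circ)$ is
$$n\operatorname{av}\{|\hat\theta_{-S}|^2-2\bar y_S'\hat\theta_{-S}\}\le-\tfrac9{25}n|\bar y|^2+n\operatorname{av}\{W_S^2+2(|\bar y|+|\bar y_S|)W_S\}.$$
Because $E|\bar y_S|^2=d/k$ and $E|\bar y|^2=d/n$, the last term has expectation at most $\{0.02+o(1)\}d$. By Markov's inequality, it is below $0.3d$ with probability at least $14/15-o(1)$. The first term is $-d\{0.36+o_p(1)\}$ by (5). This proves the theorem. □

## 4. Correction of the CV criterion

### 4.1. Stability of the estimators

We return to a general model satisfying (A1)–(A3). Throughout this section, $n\ge8$, $q\le n/\log n$ and $k\le n/4$. The letter $C$ denotes constants depending only on $\kappa$. We put $\psi=+\infty$ outside $\Theta$, and write $\bar g_T(\theta)=|T|^{-1}\sum_{i\in T}g(y_i,\theta)$. The subscript is omitted for the full sample.

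If $F$ is $\kappa^{-1}$-strongly convex with minimizer $\theta_F$, then
$$|\theta-\theta_F|\le\kappa|v|\qquad\text{for every }v\in\partial F(\theta). \tag{11}$$
Also, (A1) and the mean value theorem give
$$\{\ell(y,\theta)-\ell(y,\tilde\theta)\}^2\le(\theta-\tilde\theta)'A(y)(\theta-\tilde\theta). \tag{12}$$
The next lemma is a standard stability estimate (cf. [5]).

**Lemma 2.** *Let $S\subset T$, $|S|=j$ and $|T\setminus S|\ge n/2$. For every sample,*
$$|\hat\theta_T-\hat\theta_{T\setminus S}|\le\frac{Cj\sqrt q}n,\qquad \operatorname*{av}_{S\subset T,\,|S|=j}|\hat\theta_T-\hat\theta_{T\setminus S}|^2\le\frac{Cjq}{n^2}.$$
*Moreover, $|\mathrm{CCV}_c-\mathrm{CV}_1|\le C(1-c)q$.*

**Proof.** Let $\xi_i=g(y_i,\hat\theta_T)-\bar g_T(\hat\theta_T)$, so that $|\xi_i|^2\le4\kappa q$ and $\sum_{i\in T}\xi_i=0$. Since $-\bar g_T(\hat\theta_T)\in\partial\psi(\hat\theta_T)$, inequality (11) gives
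$$|\hat\theta_T-\hat\theta_{T\setminus S}|\le\frac{2\kappa}n\Big|\sum_{i\in S}\xi_i\Big| .$$
The first bound follows. The second follows because the cross terms $\xi_i'\xi_l$, $i\ne l$, have a nonpositive sum.

The same argument at $\hat\theta_{-\{i\}}$ gives $|\hat\theta(1_n-ce_i)-\hat\theta_{-\{i\}}|\le C(1-c)\sqrt q/n$. With (12), this proves the last assertion. □

Define an event which does not depend on the candidate:
$$\mathcal E=\Big\{\frac1n\sum_iA(y_i)\preceq8\kappa I_q,\quad n|\bar g(\theta_0)|^2\le2\kappa q\Big\}.$$
Let $\theta_\psi$ minimize $r+\psi$, and define the nonrandom number
$$\rho=\rho(\psi)=q+n|\theta_\psi-\theta_0|^2 .$$

**Lemma 3.** *We have $\Pr(\mathcal E^c)\le C/q$, and $E|\hat\theta_T-\theta_0|^2\le C\rho/n$ whenever $|T|\ge n/2$. On $\mathcal E$, every candidate satisfies $\rho/C\le q+D\le C\rho$.*

**Proof.** We use the matrix Chernoff inequality [17, Theorem 1.1]. For independent $q\times q$ matrices with $0\preceq A_i\preceq RI_q$ and $\|\sum EA_i\|\le\mu$, it gives
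$$\Pr\Big(\Big\|\sum A_i\Big\|\ge x\Big)\le q(e\mu/x)^{x/R}\qquad(x\ge e\mu).$$
Thus the first condition of $\mathcal E$ fails with probability at most $qe^{-8n/q}\le qn^{-8}$. By (3) and Chebyshev's inequality, the second fails with probability at most $3/q$.

Applying (11) to the sample objective and to the population objective, we obtain
$$|\hat\theta_T-\theta_\psi|\le\kappa|\bar g_T(\theta)-\nabla r(\theta)|$$
both for $\theta=\theta_\psi$ and for $\theta=\hat\theta_T$. The first choice gives the moment bound.

On $\mathcal E$, the map $\bar g-\nabla r$ is $9\kappa$-Lipschitz, and its norm at $\theta_0$ is at most $\sqrt{2\kappa q/n}$. The two choices therefore give
$$|\hat\theta-\theta_\psi|\le C\sqrt{q/n}+C\min\{|\hat\theta-\theta_0|,\ |\theta_\psi-\theta_0|\}.$$
The triangle inequality and (1) finish the proof. □

### 4.2. Simultaneous error of the leave-$k$-out criterion

Let $h(y,\theta)=\ell(y,\theta)-\ell(y,\theta_0)-r(\theta)$, which has mean zero. One part of the next theorem uses a sub-Gaussian condition.

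**(A4)** For all real $\beta$ and all $\theta,\tilde\theta\in\Theta$,
$$E\exp[\beta\{h(y,\theta)-h(y,\tilde\theta)\}]\le\exp(\kappa\beta^2|\theta-\tilde\theta|^2/2).$$

**Theorem 3.** *Assume (A1)–(A3), $n\ge8$, $q\le n/\log n$ and $k\le n/4$. Let $\Psi$ contain at most $M$ candidates, let $0<\eta<1$, and put $t=\log(3M\eta^{-1}\log n)$. With probability at least $1-\eta-C/q$,*
$$\max_{\psi\in\Psi}\frac{|\Delta_k(\psi)|}{q+D(\psi)}\le C\Big(\sqrt{\frac kn}+\epsilon\Big),$$
*where $\epsilon$ is any one of the following:*

(a) $\epsilon=\sqrt{M/(\eta q)}$;

(b) $\epsilon=\dfrac t{k\log a}+a\log n\sqrt{\dfrac tq}$, *for any chosen $a\ge2$;*

(c) $\epsilon=\log n\sqrt{t/q}$, *if (A4) also holds.*

Part (a) uses the covariance argument of [3,11]. The dyadic decomposition for (b) and (c) is adapted from [6]. The additional step in (b) exchanges a validation point with a training point. This allows truncation near the influence of one observation, even when many observations are deleted.

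**Proof.** Fix a candidate and put
$$X_j=\frac nj\operatorname*{av}_{|S|=j}\sum_{i\in S}h(y_i,\hat\theta_{-S}).$$
Then
$$\Delta_k=2X_k+2n\operatorname*{av}_{|S|=k}\{r(\hat\theta_{-S})-r(\hat\theta)\}. \tag{13}$$
By (A1) and (A2),
$$|r(\tilde\theta)-r(\theta)|\le\kappa|\theta-\theta_0||\tilde\theta-\theta|+\kappa|\tilde\theta-\theta|^2/2. \tag{14}$$
Lemmas 2 and 3 show that, on $\mathcal E$, the last term of (13) is at most $C\rho\sqrt{k/n}$ in absolute value. It therefore suffices to prove
$$\Pr\big(\mathcal E\cap\{|X_k|>C\epsilon\rho\}\big)\le\eta/M. \tag{15}$$

*Step 1: the second moment.* Write $X_k=\sum_i\xi_i$, where
$$\xi_i=\operatorname*{av}_{S\ni i,\,|S|=k}h(y_i,\hat\theta_{-S}).$$
Each $\xi_i$ has conditional mean zero given the observations other than $y_i$. By (12) and Lemma 3, $E\xi_i^2\le C\rho/n$.

For $l\ne i$, let $\xi_i^{(l)}$ be obtained from $\xi_i$ by replacing $y_l$ with an independent copy. By Lemma 2, this replacement moves each estimator by at most $C\sqrt q/n$. These estimators are independent of $y_i$, so (12) gives $E(\xi_i-\xi_i^{(l)})^2\le Cq/n^2$.

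The products $\xi_i^{(l)}\xi_l$, $\xi_i\xi_l^{(i)}$ and $\xi_i^{(l)}\xi_l^{(i)}$ have mean zero, as is seen by integrating over $y_l$ or $y_i$. Hence
$$E\xi_i\xi_l=E(\xi_i-\xi_i^{(l)})(\xi_l-\xi_l^{(i)})\le Cq/n^2 .$$
Thus $EX_k^2\le C\rho$. Since $\rho\ge q$, Chebyshev's inequality proves (15) in case (a).

*Step 2: a dyadic decomposition.* Let $j$ run through $k,2k,4k,\dots,K$, where $n/4<K\le n/2$. There are at most $\log_2n$ such values.

For $j<K$, let $(S,S^*)$ range over ordered pairs of disjoint sets of size $j$, and put
$$\phi_{S,S^*}(y)=\ell(y,\hat\theta_{-S})-\ell(y,\hat\theta_{-(S\cup S^*)}).$$
For $j=K$, let $|S|=K$ and $S^*=\emptyset$, and replace the second estimator by $\theta_0$. Write $P\phi=\int\phi\,dP$ and
$$U_j=\frac nj\operatorname{av}\sum_{i\in S}\{\phi_{S,S^*}(y_i)-P\phi_{S,S^*}\}.$$
Given $S\cup S^*$, a uniform element of $S$ is uniform in $S\cup S^*$. Hence $U_j=X_j-X_{2j}$ for $j<K$, while $U_K=X_K$. Therefore $X_k=\sum_jU_j$.

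The function $\phi_{S,S^*}$ does not depend on the observations in $S$. On $\mathcal E$, the average squared distance between the two parameters defining it is at most $Cj\rho/n^2$. This follows from Lemma 2, together with (1) and Lemma 3 when $j=K$. By (12), there is a nonrandom $v$ with $v^2=Cj\rho/n^2$ such that, on $\mathcal E$,
$$\operatorname{av}P\phi_{S,S^*}^2\le v^2,\qquad \operatorname{av}\frac1n\sum_{i=1}^n\phi_{S,S^*}(y_i)^2\le v^2. \tag{16}$$

*Step 3: exchange and truncation.* For $i\in S$ and $l\notin S\cup S^*$, put $\tilde S=(S\setminus\{i\})\cup\{l\}$. By Lemma 2, both $\hat\theta_{-S}$ and $\hat\theta_{-\tilde S}$ are within $C\sqrt q/n$ of $\hat\theta_{-(S\setminus\{i\})}$. The same holds when $S^*$ is also deleted. Thus (12) gives
$$\sup_y|\phi_{S,S^*}(y)-\phi_{\tilde S,S^*}(y)|\le\gamma,\qquad\gamma=Cq/n .$$

Put $\tau=v\sqrt{j/t}$ and $b=\tau+\gamma$. The map $(S,S^*,i,l)\mapsto(\tilde S,S^*,l,i)$ is a bijection of the admissible quadruples. Consequently, given $(\tilde S,S^*)$, the index $i$ is uniform on a set of at least $n/2$ indices. Using $(|x|-\tau)_+\le x^2/(4\tau)$ and (16), we obtain on $\mathcal E$
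$$\operatorname{av}\frac1j\sum_{i\in S}\big(|\phi_{S,S^*}(y_i)|-b\big)_+\le\operatorname*{av}_{S,S^*,i,l}\big(|\phi_{\tilde S,S^*}(y_i)|-\tau\big)_+\le\frac{v^2}{2\tau}.$$
Also $\operatorname{av}P(|\phi_{S,S^*}|-b)_+\le v^2/(4\tau)$.

Let $\phi^b$ be $\phi$ clipped to $[-b,b]$, and define $U_j^b$ by replacing $\phi$ with $\phi^b$ in $U_j$. On $\mathcal E$, the last two bounds give
$$|U_j-U_j^b|\le nv^2/\tau\le C\sqrt{\rho t}. \tag{17}$$

*Step 4: an exponential bound.* A centered variable $W\le2b$ satisfies
$$\log Ee^{\beta W}\le\alpha EW^2,\qquad\alpha=\frac{e^{2\beta b}-1-2\beta b}{4b^2}\qquad(\beta>0).$$
This is the estimate underlying Bennett's inequality [4, Theorem 2.9]. Put
$$Z_{S,S^*}=\beta\sum_{i\in S}\{\phi^b_{S,S^*}(y_i)-P\phi^b_{S,S^*}\}-j\alpha P\phi_{S,S^*}^2 .$$
Conditioning on the observations outside $S$ gives $E\exp Z_{S,S^*}\le1$. By Jensen's inequality, $E\exp(\operatorname{av}Z_{S,S^*})\le1$. Hence $\operatorname{av}Z_{S,S^*}\le t$ except with probability $e^{-t}$.

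Choose the nonrandom $\beta$ by $e^{2\beta b}=1+2b/\tau$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, we have $j\alpha v^2\le t/2$. Apply the same argument to $-\phi$. On $\mathcal E$, outside an event of probability $2e^{-t}$,
$$|U_j^b|\le\frac{3nt}j\cdot\frac b{\log(1+2b/\tau)} .$$

If $b\le a\tau$, the last fraction is at most $a\tau$. Otherwise $b>2\tau$, so $b<2\gamma$, and the fraction is at most $2\gamma/\log a$. Together with (17), this gives
$$|U_j|\le C\Big(a\sqrt{\rho t}+\frac{qt}{j\log a}\Big).$$
Now sum over $j$ and use $\rho\ge q$. The total exceptional probability is at most $2e^{-t}\log_2n\le\eta/M$. This proves (15) in case (b).

Under (A4) no truncation is needed. In $Z_{S,S^*}$, use $\phi$ in place of $\phi^b$, and replace the subtracted term by $j\kappa\beta^2/2$ times the squared distance between the two parameters. On $\mathcal E$, outside an event of probability $2e^{-t}$, we obtain
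$$|U_j|\le\frac nj\Big(\frac t\beta+\frac{C\beta j^2\rho}{n^2}\Big).$$
The choice $\beta=(n/j)\sqrt{t/\rho}$ gives $|U_j|\le C\sqrt{\rho t}$. Summing over $j$ proves (15) in case (c). □

By part (c), if (A4) also holds, the ordinary leave-one-out criterion is reliable whenever $\log(M\log n)=o(q/\log^2n)$. The sparse scores in (4) do not satisfy (A4) with a fixed $\kappa$.

### 4.3. Randomized CV criterion

Computing $\mathrm{CV}_k$ requires $\binom nk$ fits. The following criterion requires only $n$.

**Definition.** For each $i$, draw $S_i$ uniformly from the sets of size $k$ containing $i$. The draws are independent of each other and of the data, and the same sets are used for all candidates. The randomized CV (RCV) criterion is
$$\mathrm{RCV}_k(\psi)=-2\sum_{i=1}^n\log f(y_i|\hat\theta_{-S_i}).$$

We call a set of candidates $\{\lambda\psi:1\le\lambda\le\Lambda\}$ a *path*. The next lemma reduces a path to a finite list.

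**Lemma 4.** *Let $k\le\sqrt n$ and $0<\varepsilon\le1$. Suppose that $\lambda\psi$ and $\tilde\lambda\psi$ are candidates with $0<\lambda\le\tilde\lambda\le\lambda(1+\varepsilon/\sqrt n)$. On $\mathcal E$, each of $D$, $\mathrm{CV}_k$ and $\mathrm{RCV}_k$ differs between them by at most $C\varepsilon\{q+D(\lambda\psi)\}$.*

**Proof.** Let $|T|\ge n-k$, and let $\hat\theta_T$ be the estimator for $\lambda\psi$. The vector $(1-\tilde\lambda/\lambda)\bar g_T(\hat\theta_T)$ is a subgradient at $\hat\theta_T$ of the averaged objective for $\tilde\lambda\psi$. On $\mathcal E$, Lemma 2 and (1) give
$$|\bar g_T(\hat\theta_T)|\le\frac{Ck\sqrt q}n+|\bar g(\theta_0)|+8\kappa|\hat\theta_T-\theta_0|\le C\sqrt{\frac{q+D(\lambda\psi)}n}.$$
By (11), the estimator moves by at most $C\varepsilon\sqrt{q+D(\lambda\psi)}/n$. Both $\ell(y,\cdot)$ and $r$ are $\sqrt{\kappa q}$-Lipschitz, which proves the lemma. □

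Consequently, (2) holds for a path if, for each fixed small $\varepsilon$, it holds for a geometric grid of
$$O(1+\varepsilon^{-1}\sqrt n\log\Lambda) \tag{18}$$
candidates. The same reduction applies to $\mathrm{RCV}_k$.

**Theorem 4.** *Assume (A1)–(A3), $q\le n/\log n$ and $q/\log^3n\to\infty$, and let $k=\lceil\log n\rceil$. Then $\mathrm{RCV}_k$ is reliable for every list of $n^{O(1)}$ candidates and for every path with $\Lambda\le e^n$.*

**Proof.** By Lemma 4 and (18), it suffices to prove the analogue of (2) for a list of $M=n^{O(1)}$ candidates. Apply Theorem 3(b) with $\eta=1/n$ and $a=(q/\log^3n)^{1/4}$. Then $t=O(\log n)$ and $\epsilon=O(1/\log a+1/a)\to0$. Thus (2) holds for $\mathrm{CV}_k$.

Given the data, $\mathrm{RCV}_k$ is a sum of $n$ independent terms and has mean $\mathrm{CV}_k$. By Lemma 2 and (12), the $i$th term is within $Ckq/n$ of $2\ell(y_i,\hat\theta)$. Hoeffding's inequality and a union bound give
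$$\max_\psi|\mathrm{RCV}_k(\psi)-\mathrm{CV}_k(\psi)|=O_p\big(kq\sqrt{\log n/n}\big)=o_p(q).$$
This completes the proof. □

## 5. Sharp thresholds

In the next theorem, "for all" refers to all sequences of distributions, families and candidates satisfying (A1)–(A3) with the given $\kappa$.

**Theorem 5.** *Fix $\kappa\ge6$, and let $q\to\infty$ with $q\le n/\log n$.*

(i) *Let $k$ be bounded. Then $\mathrm{CV}_k$ is reliable for all lists of at most $M$ candidates if and only if $M/q\to0$.*

(ii) *Let $k\to\infty$ and $k\log^2n\le q^{1-\delta}$ for a fixed $\delta>0$. Then $\mathrm{CV}_k$ is reliable for all lists of at most $M$ candidates if and only if $\log M/(k\log q)\to0$.*

(iii) *Fix $\Lambda\ge100$. Then $\mathrm{CV}_1$ is reliable for all paths $\{\lambda\psi:1\le\lambda\le\Lambda\}$ if and only if $q/\sqrt n\to\infty$.*

*Statements (i) and (iii) also hold for $\mathrm{CCV}_c$ whenever $c\in[0,1]$ and $c\to1$, and in particular for the criterion of [20].*

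**Proof.** (i) If $M/q\to0$, Theorem 3(a) with $\eta=\sqrt{M/q}$ gives (2). Otherwise $M\ge\varepsilon q$ along a subsequence, for some $\varepsilon>0$. Apply Theorem 2(a) with
$$d=\big\lfloor\min\{\varepsilon q/2-1,\ 10^{-4}q/k\}\big\rfloor .$$
Since $d\asymp q$, the criterion is not reliable.

(ii) Suppose that $\log M=o(k\log q)$. In Theorem 3(b), take $\eta=1/q$ and $a=q^{\delta/4}$. Since $k\to\infty$ and $\log n\le q$, we have $t=o(k\log q)$. Thus $t/(k\log a)\to0$, and
$$a\log n\sqrt{t/q}=O\big(q^{-\delta/4}\sqrt{\log q}\big)\to0 .$$
This gives (2).

Conversely, suppose that $\log M\ge\varepsilon k\log q$ along a subsequence, where $0<\varepsilon\le1$. Take $d=\lfloor\varepsilon q/20000\rfloor$. Then $\omega\to\infty$ and, for large $n$,
$$(2d+1)^{16000\omega}+1\le q^{0.8\varepsilon k}+1\le M .$$
Theorem 2(b) shows that the criterion is not reliable.

(iii) If $q/\sqrt n\to\infty$, the grid (18) has $o(q)$ points, so Theorem 3(a) and Lemma 4 give (2). Otherwise $q=O(\sqrt n)$ along a subsequence. Theorem 1 then applies with
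$$d=\big\lfloor\min\{q/2,\ 10^{-10}n/q\}\big\rfloor\asymp q ,$$
and shows that the criterion is not reliable.

Finally, if $c\to1$, Lemma 2 gives $\mathrm{CCV}_c-\mathrm{CV}_1=o(q)$ uniformly over candidates. This preserves both (2) and the gap $d/20$ in Theorem 2. Theorem 1 already covers every $c\in[0,1]$. □

The failure is not caused by bias. Since $EX_1=0$, Eqs. (13) and (14) and Lemmas 2 and 3 give $|E\Delta_1|\le C\rho/\sqrt n$. In the example of Theorem 1, Lemma 1(a) applied at $x=\theta_0$ gives $\rho=O(q)$ uniformly in $\lambda$. When $q=o(\sqrt n)$, the bias of CV therefore tends to zero uniformly along the path, although its minimizer is a poor choice.

The thresholds are worst-case statements. The penalties of Section 3 depend on $n$ and are constructed for the purpose, with no attempt to optimize the constants. We do not claim that standard penalties such as the lasso behave in this way. The sharp threshold for $k$ beyond the range of Theorem 5(ii) is not determined here.
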